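# On the Speedup of the Powerball Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Powerball method raises each gradient entry to a signed power $\gamma\in[0,1)$. Its inventors asked for a convergence rate that reflects the finite-time convergence of the associated ODE, depends explicitly on $\gamma$, and accounts for its speedup over gradient descent. We prove such a rate. Let $f$ be strongly convex on $\mathbb R^n$ with Lipschitz Hessian and condition number $\kappa$, and suppose that an unknown rescaling of the coordinates reduces the condition number to $K$. With predetermined scalar step sizes, the unmodified method reaches accuracy $\varepsilon$ in
$$O\big((nK)^{(1-\gamma)/2}\,\kappa^{(1+\gamma)/2}\log(1/\varepsilon)\big)$$
iterations, plus a term that is independent of $\varepsilon$, sublinear in $\kappa$, and zero for quadratics. The exponents of $n$, $K$ and $\kappa$ are all sharp for slowly decaying geometric step sizes. The proof rests on a Lyapunov function that, on quadratics, is nonincreasing for every step size.

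*Keywords:* Powerball method, Sign gradient descent, Lyapunov function, Finite-time convergence, Diagonal scaling

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be smooth and strongly convex, with minimizer $x^\star$ and minimum $f^\star$. The gradient Powerball method of Yuan et al. (2016) is
$$x(k+1)=x(k)-\alpha_k\,\sigma(\nabla f(x(k))),\qquad \sigma(z)=\operatorname{sign}(z)|z|^\gamma, \tag{1.1}$$
where $\sigma$ acts entrywise and $\sigma(0)=0$. The case $\gamma=0$ is one-bit, or sign, gradient descent. Yuan et al. observed large speedups on sparse data, but their guarantee is no better than that of gradient descent. Their Remark 3 leaves open a rate that shows finite-time behavior, depends on $\gamma$, and explains the speedup.

The direction in (1.1) is that of steepest descent in the $\ell_p$ norm, $p=1+1/\gamma$. The standard analyses make $f$ decrease at every step (Boyd and Vandenberghe, 2004; Balles et al., 2020; Leplat et al., 2025). The resulting iteration bounds are at least proportional to the ratio between the largest and smallest diagonal entries of the Hessian, so they show no relief from bad scaling. Relief is known in special cases. Kunstner and Bach (2025) analyze sign descent on a diagonal quadratic model, and Das et al. (2024) analyze Adam on diagonal and diagonally dominant quadratics. Kunstner et al. (2023) obtain it for general functions with a different algorithm, which searches for a diagonal preconditioner and stores it.

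We show that (1.1), which stores nothing, replaces the factor $\kappa/K$ caused by bad scaling with its power $(1+\gamma)/2$. No separability or diagonal dominance is needed. The step sizes are large enough that the stiff coordinates oscillate and $f$ need not decrease.

Oscillation with period two is a familiar consequence of symmetry. Goles and Olivos (1980) proved it for threshold networks, Arora et al. (2022) for normalized gradient descent on quadratics, and Bartlett et al. (2023) for sharpness-aware minimization. The last paper finds a potential by reversing the sign of every second iterate, and Proposition 1 below is an instance of that idea. Cohen et al. (2025) and Litman (2026) study related oscillations at the edge of stability. Our contribution is to turn this structure into a sharp global rate.

Section 2 introduces the Lyapunov function. Section 3 gives the main rates and the matching lower bound. Section 4 treats two other function classes, Section 5 gives examples, and Section 6 discusses limitations. Proofs are in the appendices.

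## 2. Intuition from Ordinary Differential Equations

Throughout, $q=1+\gamma$ and $p=1+1/\gamma$, with $p=\infty$ if $\gamma=0$. Write
$$r(x)=\sqrt{2(f(x)-f^\star)},\qquad V(x)=\tfrac1q\|\nabla f(x)\|_q^q .$$

**Definition 1.** *A function $f\in C^2(\mathbb R^n)$ has parameters $(m,L_p,K,H)$, where $m>0$, if there is a positive diagonal matrix $D$ such that, for all $x$ and $v$,*
$$m\|v\|_2^2\le v^T\nabla^2f(x)v\le L_p\|v\|_p^2,\qquad D\preceq\nabla^2f(x)\preceq KD,$$
$$\big|v^T(\nabla^2f(x+v)-\nabla^2f(x))v\big|\le HL_p^{3/2}\|v\|_p^3 .$$
*We set $N=(L_p/m)^{(1+\gamma)/2}\ge1$.*

Suppose the gradient and Hessian are $L$- and $M$-Lipschitz in the Euclidean norm, and put $\kappa=L/m$. Then one may take $L_p=n^{(1-\gamma)/(1+\gamma)}L$, which gives
$$H=M/L^{3/2},\qquad N=n^{(1-\gamma)/2}\kappa^{(1+\gamma)/2}. \tag{2.1}$$
The choice $D=mI$ always allows $K=\kappa$. A problem is badly scaled when it allows $K\ll\kappa$. Quadratics have $H=0$.

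Along the ODE $\dot x=-\sigma(\nabla f(x))$ we have $\frac{d}{dt}r^2=-2\|\nabla f\|_q^q\le-2m^{q/2}r^q$. Hence
$$r(x(t))^{1-\gamma}\le\big[r(x(0))^{1-\gamma}-(1-\gamma)m^{q/2}t\big]_+ , \tag{2.2}$$
and the solution arrives at $x^\star$ in finite time.

Since $\sigma$ is not Lipschitz at zero, the discretization with step size $\alpha$ overshoots near $x^\star$. Measured by $r$, the scale of this oscillation is
$$\nu=\big(4\alpha L_p^{q/2}\big)^{1/(1-\gamma)}. \tag{2.3}$$
The descent lemma guarantees progress only while $r\gtrsim\sqrt{L_p/m}\,\nu$. To follow (2.2) below that level, we subtract from the objective the function $V$, which Yuan et al. used to analyze the ODE:
$$\Phi_\alpha(x)=2(f(x)-f^\star)-\alpha V(x).$$

**Proposition 1.** *Let $f$ be a strongly convex quadratic and let $\alpha_k=\alpha>0$ be arbitrary. Then $\Phi_\alpha(x(k))$ is nonincreasing. If $\gamma>0$, the midpoints $(x(k)+x(k+1))/2$ converge to $x^\star$.*

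The proof is in Appendix A. It writes the decrease of $\Phi_\alpha$ as a sum of nonnegative terms, one per coordinate. An overshooting coordinate therefore cannot cancel the progress of another coordinate.

## 3. Convergence Analysis

Call a pair $(\nu,R)$ of positive numbers *admissible* if
$$2\sqrt K\,\nu\le R\qquad\text{and}\qquad 11NH\nu^{2+\gamma}\le R^{1+\gamma}. \tag{3.1}$$
The first theorem is the discrete counterpart of (2.2). It and Theorem 2 are proved in Appendix B.

**Theorem 1.** *Let $f$ be as in Definition 1 and let $\alpha_k=\alpha>0$ be arbitrary. Define $\nu$ by (2.3), and let $(\nu,R)$ be admissible. Then, for all $k\ge0$,*
$$f(x(k))-f^\star\le\max\Big\{R^2,\ \Big[r(x(0))^{1-\gamma}-(1-\gamma)m^{q/2}\frac{\alpha k}{32}\Big]_+^{2/(1-\gamma)}\Big\}.$$

Thus the iterates obey the finite-time law of the ODE, at time $t=\alpha k/32$, until they reach the level $R^2$. They then remain below it. For quadratics this level is $4K\nu^2$, whereas the descent lemma gives a level of order $(L_p/m)\nu^2$.

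To obtain convergence we lower the level gradually, as in the geometric step rules of Goffin (1977). Given $\Delta>0$ with $f(x(0))-f^\star\le\Delta$, put $R_0=\sqrt\Delta$. Let $\nu_k$ be the largest number for which $(\nu_k,R_k)$ is admissible, and set
$$\alpha_k=\frac{\nu_k^{1-\gamma}}{4L_p^{q/2}},\qquad \theta_k=\frac{(\nu_k/R_k)^{1-\gamma}}{200N},\qquad R_{k+1}^2=(1-\theta_k)R_k^2 . \tag{3.2}$$
This schedule is fixed in advance and does not involve $D$.

**Theorem 2.** *Let $f$ be as in Definition 1. With the step sizes (3.2), $f(x(k))-f^\star\le2R_k^2$ for all $k$. In particular, for $0<\varepsilon\le\Delta$, we have $f(x(k))-f^\star\le\varepsilon$ whenever*
$$k\ \ge\ C\,K^{\frac{1-\gamma}2}N\log\frac{2\Delta}\varepsilon\ +\ \frac{C}{1-\gamma}\,\big(H\sqrt\Delta\big)^{\frac{1-\gamma}{2+\gamma}}N^{\frac3{2+\gamma}},$$
*where $C$ is an absolute constant.*

**Remark 1.** Under (2.1), the first term has order $(nK)^{(1-\gamma)/2}\kappa^{(1+\gamma)/2}\log(2\Delta/\varepsilon)$. The second grows like $\kappa^{(3+3\gamma)/(4+2\gamma)}$. Both exponents of $\kappa$ are below one for every $\gamma<1$. For sign descent on a quadratic, the bound is $O(\sqrt{nK\kappa}\,\log(2\Delta/\varepsilon))$.

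**Remark 2.** Exact line search loses the speedup. Take $f(x)=(x_1^2+\kappa x_2^2)/2$, for which $K=1$, and start where the two gradient entries have equal magnitude. The Powerball direction is then parallel to the gradient, and exact line search preserves the equality of magnitudes. The method follows Cauchy's zigzag, and each step multiplies $f$ by $((\kappa-1)/(\kappa+1))^2$.

For quadratics, the schedule (3.2) is geometric, with ratio tending to one as $\kappa$ grows. No schedule of this kind improves any of the three exponents, even if it starts with a much larger step. The proof is in Appendix C.

**Theorem 3.** *For each $\gamma\in[0,1)$ there is $c_\gamma\in(0,1)$ with the following property. Let $n\ge2$ and $8\le K\le c_\gamma\kappa$. There is a quadratic $f$ on $\mathbb R^n$ with $(2/\kappa)I\preceq\nabla^2f\preceq2I$ and $D\preceq\nabla^2f\preceq KD$ for some diagonal $D$, such that the following holds. For every $\Delta>0$ and every schedule $\alpha_k=\alpha_0\rho^k$ with $\alpha_0>0$ and $1-c_\gamma\le\rho\le1$, some starting point satisfies*
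$$f(x(0))-f^\star\le\Delta+n\alpha_0^{2/(1-\gamma)}$$
*and*
$$f(x(k))-f^\star\ge\frac\Delta{40}\qquad\text{for all } k\le\frac{(nK)^{(1-\gamma)/2}\kappa^{(1+\gamma)/2}}{512}.$$

The term $n\alpha_0^{2/(1-\gamma)}$ bounds the energy of the oscillation sustained by the initial step size. It is at most $\Delta$ for the schedule (3.2) with the constants (2.1) and $L=2$.

## 4. Variants of the Convergence Result

### 4.1. Restarted Powerball method

In a fixed dimension, the Lipschitz condition on the Hessian can be dropped. The exponent also improves when coordinates of different scales are weakly coupled. The next two results are proved in Appendix D.

**Theorem 4.** *Let $f\in C^2(\mathbb R^n)$, $d_1\ge\dots\ge d_n>0$ and $\omega\in[1/2,1]$. Suppose that, for all $x,i,j$,*
$$\nabla^2f(x)\succeq\operatorname{diag}(d),\qquad|\partial_i\partial_jf(x)|\le Kd_i^{\omega}d_j^{1-\omega}. \tag{4.1}$$
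*Put $\chi=d_1/d_n$ and $\|v\|_\circ=\max_i(d_i/d_1)^{1-\omega}|v_i|$. There are $c,C>0$, depending only on $n$ and $K$, with the following property. If $\|x(0)-x^\star\|_\circ\le R$, $\alpha_k=cR^{1-\gamma}d_1^{-\gamma}$ and $T\ge C\chi^{1-\omega(1-\gamma)}$, then*
$$\Big\|\frac1T\sum_{k<T}x(k)-x^\star\Big\|_\circ\le\frac R2 .$$

Restarting from the average with $R$ halved gives linear convergence. Here $\chi$ equals the condition number up to factors depending on $n$ and $K$. The bounds $D\preceq\nabla^2f\preceq KD$ imply (4.1) with $\omega=1/2$, which again gives the exponent $(1+\gamma)/2$. For $\omega=1$ the exponent is $\gamma$.

### 4.2. Diagonally dominant Hessians

Under diagonal dominance, a classical maximum-norm argument (cf. Bertsekas and Tsitsiklis, 1989) gives the exponent $\gamma$ with no dependence on $n$.

**Proposition 2.** *Let $f\in C^2(\mathbb R^n)$, $d_1\ge\dots\ge d_n>0$ and $\chi=d_1/d_n$. Suppose that, everywhere and for all $i$,*
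$$\partial_i^2f-\sum_{j\ne i}|\partial_i\partial_jf|\ge d_i,\qquad\sum_j|\partial_i\partial_jf|\le Kd_i .$$
*Let $R_0\ge\|x(0)-x^\star\|_\infty$ and*
$$R_k=\Big(1-\frac1{4K(2K\chi)^\gamma}\Big)^kR_0,\qquad\alpha_k=\frac{R_k^{1-\gamma}}{4K(Kd_1)^\gamma}.$$
*Then $\|x(k)-x^\star\|_\infty\le R_k$ for all $k$.*

## 5. Examples

Consider regression with sparse binary features,
$$f(x)=\frac1J\sum_{j=1}^J\varphi_j(a_j^Tx),$$
where each $a_j\in\{0,1\}^n$ has at most $s$ ones, $0<\mu\le\varphi_j''\le1$, and $|\varphi_j'''|\le H$. Let $\pi_i>0$ be the frequency of feature $i$. Assume that the features are not nearly collinear, in the sense that $\frac1J\sum_ja_ja_j^T\succeq\lambda\operatorname{diag}(\pi)$ for some $\lambda>0$.

The Cauchy–Schwarz and Hölder inequalities give $\nabla^2f\preceq s\operatorname{diag}(\pi)$ and $|a_j^Tv|\le s^{1/q}\|v\|_p$. Definition 1 therefore holds with
$$m=\mu\lambda\pi_{\min},\qquad L_p=s^{2/q},\qquad K=\frac{s}{\mu\lambda},\qquad N=s\,m^{-(1+\gamma)/2}.$$
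The condition number is at least $\mu\pi_{\max}/\pi_{\min}$. In contrast, the leading term of Theorem 2 grows only like $\pi_{\min}^{-(1+\gamma)/2}$, with no separate factor of $n$.

Moreover, $|\partial_i\partial_jf|\le\min(\pi_i,\pi_j)$, so (4.1) holds with $\omega=1$. In a fixed dimension, Theorem 4 then lowers the dependence to $(\pi_{\max}/\pi_{\min})^\gamma$. Both bounds favor small $\gamma$ when the feature frequencies are very unequal.

## 6. Discussion

The finite-time law of the Powerball ODE survives discretization at step sizes for which descent fails. On badly scaled problems, this yields a polynomial speedup over gradient descent with a constant step size, and the exponent is explicit in $\gamma$.

The results have limits. Theorem 2 determines what the plain iteration (1.1) achieves, and it does not beat the $\sqrt\kappa$ rate of momentum methods. We do not know whether its second term is necessary. The constants in Theorem 4 grow at least exponentially with $n$. Finally, the experiments of Yuan et al. use backtracking and the logistic loss, whose curvature vanishes at large margins. Our theorems exhibit a mechanism for a speedup on sparse data, but they do not analyze those runs or the L-BFGS variant.

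## Appendix A. Proof of Proposition 1

For any differentiable $f$, write $g=\nabla f(x)$, $v=-\alpha\sigma(g)$, $x^+=x+v$ and $g^+=\nabla f(x^+)$. Define
$$E=2\big(f(x^+)-f(x)\big)-(g+g^+)^Tv,\qquad B=\sum_i\Big(\frac{|g_i^+|^q}q+\frac{\gamma|g_i|^q}q+\sigma(g_i)g_i^+\Big).$$
Since $-(g+g^+)^Tv=\alpha\sum_i(|g_i|^q+\sigma(g_i)g_i^+)$, we have the identity
$$\Phi_\alpha(x)-\Phi_\alpha(x^+)=\alpha B-E. \tag{A.1}$$
By Young's inequality, every summand of $B$ is nonnegative. If $\gamma>0$, then $B=0$ only when $g^+=-g$.

For a quadratic, $E=0$, so $\Phi_\alpha$ is nonincreasing along the iterates. It is coercive because $q<2$. Hence the iterates are bounded and the successive values of $B$ tend to zero. For $\gamma>0$, continuity and compactness give $\nabla f(x(k))+\nabla f(x(k+1))\to0$. This sum is twice the gradient at the midpoint, so the midpoints converge to $x^\star$. □

## Appendix B. Proofs of Theorems 1 and 2

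**Lemma 1.** *Let $f$ be as in Definition 1, let $\nu$ be given by (2.3), and let $(\nu,R)$ be admissible. Put $\Phi=\Phi_\alpha$ and $a=\nu^{1-\gamma}/(64N)=\alpha m^{q/2}/16$. For every $x$:*

1. *$f(x)-f^\star\le\frac23\max\{\Phi(x),\nu^2\}$ and $\alpha V(x)\le\frac13\max\{\Phi(x),\nu^2\}$.*
2. *$\Phi(x^+)\le\Phi(x)+R^2/64$.*
3. *If $\Phi(x)\ge R^2$, then $\Phi(x^+)\le\Phi(x)-a\Phi(x)^{q/2}$.*

*Proof.* Keep the notation of Appendix A, and put
$$r=r(x),\qquad G=\|g\|_q/\sqrt{L_p},\qquad s=\sqrt{L_p}\,\|v\|_p.$$
Smoothness and strong convexity give $G\le r$ and $\|g\|_q\ge\|g\|_2\ge\sqrt m\,r$. Thus $\alpha V(x)\le\nu^{1-\gamma}r^q/4$. If $r\le\nu$, part 1 is immediate. If $r\ge\nu$, then $\alpha V(x)\le r^2/4$ and $\Phi(x)\ge3r^2/4$, which again gives part 1.

Since $\|v\|_p\le\alpha\|g\|_q^\gamma$, we have
$$s\le\tfrac14\nu^{1-\gamma}G^\gamma,\qquad sG\le\alpha\|g\|_q^q. \tag{B.1}$$
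Also $g^+-g=Av$, where $A$ is an average of Hessians. The bounds of Definition 1 give
$$\|g^+-g\|_q\le\sqrt{L_p}\,s,\qquad\|D^{-1/2}(g^+-g)\|_2^2\le K\,v^TAv\le Ks^2. \tag{B.2}$$

*The error $E$.* Smoothness gives $f(x^+)-f(x)-g^Tv\le s^2/2$, and convexity gives $f(x^+)-f(x)-(g^+)^Tv\le0$. With $\phi(t)=f(x+tv)$, we also have
$$E=\int_0^1(1-2t)\big(\phi''(t)-\phi''(\tfrac12)\big)\,dt,$$
where $\phi''$ is $Hs^3$-Lipschitz. Therefore
$$E\le\min\{s^2/2,\ Hs^3/6\}. \tag{B.3}$$

*The gain $B$.* Define $u_i=g_i^+$ if $g_ig_i^+\ge0$, and $u_i=0$ otherwise. Then
$$B\ge\tfrac1q\|u\|_q^q,\qquad|g_i-u_i|\le|g_i^+-g_i|\quad\text{for all }i. \tag{B.4}$$
Let $e=x-x^\star$ and $t=\max\{\sqrt m\|e\|_2,\|D^{1/2}e\|_2\}$. The two lower bounds on the Hessian give $r^2/2\le g^Te-t^2/2$. Because $D$ is diagonal, (B.2) and (B.4) give $\|D^{-1/2}(g-u)\|_2\le\sqrt Ks$. Hence $g^Te\le(\|u\|_2/\sqrt m+\sqrt Ks)\,t$. Maximizing over $t$ yields
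$$r\le\|u\|_2/\sqrt m+\sqrt K\,s. \tag{B.5}$$

*Case $G>4s$.* By (B.2) and (B.4), $\|u\|_q\ge\frac34\|g\|_q$, so $B\ge\frac9{32}\|g\|_q^q$. By (B.1) and (B.3), $E\le sG/8\le\frac\alpha8\|g\|_q^q$. Thus
$$\alpha B-E\ge\tfrac\alpha8\|g\|_q^q\ge2ar^q .$$

*Case $G\le4s$.* Now (B.1) gives $s\le\nu$. By (B.3) and admissibility, $E\le H\nu^3/6\le aR^q$. If moreover $r\ge R$, then $\sqrt Ks\le r/2$, and (B.5) gives $\|u\|_q\ge\|u\|_2\ge\sqrt m\,r/2$. In that event
$$\alpha B\ge\tfrac\alpha8m^{q/2}r^q=2ar^q.$$

In both cases $\alpha B-E\ge-aR^q\ge-R^2/64$. With (A.1), this proves part 2. If $\Phi(x)\ge R^2$, then $r^2\ge\Phi(x)\ge R^2$, and both cases give $\alpha B-E\ge ar^q\ge a\Phi(x)^{q/2}$. This proves part 3. □

*Proof of Theorem 1.* Write $\Phi_k=\Phi_\alpha(x(k))$ and $\beta=(1-\gamma)/2$. By parts 2 and 3 of Lemma 1, once $\Phi_k\le\frac{65}{64}R^2$, the same bound holds at all later times.

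Suppose instead that $\Phi_k>\frac{65}{64}R^2$. Then part 3 applies at every time $j<k$, and concavity of $t\mapsto t^\beta$ gives $\Phi_{j+1}^\beta\le\Phi_j^\beta-\beta a$. Since $\Phi_0\le r(x(0))^2$,
$$\Phi_k^\beta\le r(x(0))^{1-\gamma}-(1-\gamma)m^{q/2}\alpha k/32 .$$
In either situation, part 1 gives the stated bound. □

*Proof of Theorem 2.* We show by induction that $\Phi_{\alpha_k}(x(k))\le2R_k^2$. This holds for $k=0$.

Assume it for $k$, and apply Lemma 1 with $(\nu_k,R_k)$. Then $aR_k^q=\frac{200}{64}\theta_kR_k^2$ and $\theta_k\le1/200$. Use part 3 if $\Phi_{\alpha_k}(x(k))\ge R_k^2$, and part 2 otherwise. In both cases,
$$\Phi_{\alpha_k}(x(k+1))\le2R_k^2\big(1-\tfrac32\theta_k\big).$$
By part 1, $\alpha_kV(x(k+1))\le\frac23R_k^2$. From (3.1), $\nu_{k+1}/\nu_k\ge R_{k+1}/R_k$, so $\alpha_{k+1}\ge(1-\theta_k)\alpha_k$. Consequently
$$\Phi_{\alpha_{k+1}}(x(k+1))\le2R_k^2\big(1-\tfrac32\theta_k+\tfrac13\theta_k\big)\le2R_{k+1}^2 .$$
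This completes the induction, and part 1 gives $f(x(k))-f^\star\le2R_k^2$.

By (3.1) and (3.2),
$$\frac1{\theta_k}=200N\max\Big\{(4K)^{\frac{1-\gamma}2},\ (11NHR_k)^{\frac{1-\gamma}{2+\gamma}}\Big\}.$$
The number of indices $k$ with $2^{-j-1}\Delta<R_k^2\le2^{-j}\Delta$ is at most one plus this expression evaluated at $R_k=2^{-j/2}\sqrt\Delta$. Sum over $0\le j\le\log_2(2\Delta/\varepsilon)$. The second entry of the maximum contributes a geometric series with ratio $2^{-(1-\gamma)/(4+2\gamma)}$, and the iteration bound follows. □

## Appendix C. Proof of Theorem 3

*The function.* Put $\ell=n-1$, $\mu=4/\kappa$, $J=K/8$, $b=\sqrt{\ell J\mu}$ and $c=b/\ell$. For $(w,z)\in\mathbb R^\ell\times\mathbb R$, let
$$f(w,z)=\frac12\sum_{i=1}^\ell(w_i+cz)^2+\frac\mu2z^2 .$$
Since $J\mu\le c_\gamma/2$, we may assume $\mu\le J\mu\le1/4$.

The Hessian has $\ell-1$ eigenvalues equal to one. The other two have product $\mu$ and sum $1+(J+1)\mu\le2$, so the spectrum lies in $[2/\kappa,2]$. After scaling to unit diagonal, the extreme eigenvalues are $1\pm\sqrt{J/(J+1)}$. Their ratio is at most $4(J+1)\le K$.

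*Reduction to two variables.* The plane on which all $w_i$ have a common value $w$ is invariant under (1.1). Since $\mu\le b$ and $\mu\le1/2$, the intermediate value theorem gives $\beta\in[b,2b]$ with
$$\beta=b+\frac{\mu\beta^\gamma}{1+c\beta^\gamma}.$$
Put $\delta=c\beta^\gamma\le2\sqrt{J\mu}\le1$, and define
$$g=w+cz,\qquad\zeta=z-\beta^\gamma w,\qquad\tau=\frac{\mu\zeta}{(1+\delta)\beta},\qquad\eta=\frac{\mu\beta^{\gamma-1}}{1+\delta}.$$
Then $\zeta=(1+\delta)z-\beta^\gamma g$. The partial derivatives are $\partial_{w_i}f=g$ and $\partial_zf=bg+\mu z=\beta(g+\tau)$. The iteration becomes
$$g^+=g-\alpha\sigma(g)-\delta\alpha\sigma(g+\tau),\qquad\tau^+=\tau-\eta\alpha\big[\sigma(g+\tau)-\sigma(g)\big]. \tag{C.1}$$
Since $f=(\ell g^2+\mu z^2)/2$ and $\beta^{2\gamma}\le\ell$, the Cauchy–Schwarz inequality gives
$$\mu\zeta^2/10\le f\le\mu\zeta^2+\ell g^2. \tag{C.2}$$

*The starting point.* Let $y_k=\alpha_k^{1/(1-\gamma)}$, $t_k=|g_k|/y_k$ and $t_*=2^{-1/(1-\gamma)}$. Choose $\zeta_0=\sqrt{\Delta/\mu}$. Choose $g_0>0$ with $t_0=t_*$ if $\gamma>0$, and with $t_0=(1+\delta)/(1+\rho)$ if $\gamma=0$. For small $c_\gamma$ we have $t_0\le1$, so (C.2) gives the required bound on $f(x(0))$.

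*The oscillation persists.* Suppose that $\tau_j\in[\tau_0/2,\tau_0]$ for all $j\le k$. We claim that
$$\max\{|g_k|,\tau_k\}\ge t_*y_k/4. \tag{C.3}$$
This is clear if $t_*y_k/2\le\tau_0$. Otherwise $t_*y_j/2>\tau_0$ for all $j\le k$. For such $j$, the bound $t_j\ge t_*/2$ implies $|g_j|>\tau_j$. Hence $\sigma(g_j+\tau_j)=\vartheta_j\sigma(g_j)$ with $\vartheta_j\in[0,2]$, and
$$t_{j+1}=\rho^{-1/(1-\gamma)}\big|(1+\delta\vartheta_j)t_j^\gamma-t_j\big|. \tag{C.4}$$

If $\gamma=0$, then $\vartheta_j=1$, and $t_0\ge t_*$ is a fixed point of (C.4).

If $\gamma>0$, the map $t\mapsto t^\gamma-t$ fixes $t_*$ and has derivative $2\gamma-1\in(-1,1)$ there. It therefore maps some compact interval around $t_*$, contained in $(t_*/2,1)$, into its interior. For small $c_\gamma$, this interval is also invariant under (C.4).

In both cases induction gives $t_k\ge t_*/2$, which proves (C.3).

*The slow variable.* For $\tau>0$,
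$$0\le\sigma(g+\tau)-\sigma(g)\le4\tau\max\{|g|,\tau\}^{\gamma-1}.$$
For $|g|\le2\tau$ this follows from the bound $2\tau^\gamma$, and for $|g|>2\tau$ from the mean value theorem. Together with (C.1) and (C.3), it gives $0\le\tau_k-\tau_{k+1}\le32\eta\tau_k$.

By induction, $\tau_k\in[\tau_0/2,\tau_0]$ for all $k\le1/(64\eta)$. For these $k$, (C.2) gives $f(x(k))\ge\Delta/40$. Finally,
$$\frac1\eta\ge\frac{b^{1-\gamma}}\mu=(\ell J)^{\frac{1-\gamma}2}\mu^{-\frac{1+\gamma}2}\ge\frac18(nK)^{\frac{1-\gamma}2}\kappa^{\frac{1+\gamma}2}.\qquad\square$$

## Appendix D. Proofs of Theorem 4 and Proposition 2

*Proof of Theorem 4.* We use a composite Lyapunov function, in the manner of singular perturbation theory (Kokotović et al., 1986). Translate and rescale so that $x^\star=0$, $f^\star=0$ and $d_1=1$. All constants below depend only on $n$ and $K$. Put
$$D=\operatorname{diag}(d),\qquad\xi=D^{1-\omega}x,\qquad G=D^{-\omega}\nabla f(x),$$
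so that $\|x\|_\circ=\|\xi\|_\infty$.

If $A$ is an average of Hessians, then $P=D^{-\omega}AD^{\omega-1}$ has entries bounded by $K$. Since $A\succeq D$, all principal minors of $P$ are at least one. By Cramer's rule, all principal submatrices of $P$ have bounded inverses. In particular, $\|G\|_\infty$ and $\|\xi\|_\infty$ are comparable.

For $0\le j<n$, let $x^{(j)}$ be obtained from $x$ by minimizing $f$ over the first $j$ coordinates, and let $F_j(x)=f(x^{(j)})$. Write $D^{-\omega}\nabla f(x^{(j)})=G-h$. Then $h=PD^{1-\omega}(x-x^{(j)})$ for a matrix $P$ as above. The vector $x-x^{(j)}$ is supported on the first $j$ coordinates, and $h=G$ on those coordinates. Hence
$$\|h\|_\infty\le C\max_{l\le j}|G_l|,$$
with $h=0$ when $j=0$.

Apply the Powerball step computed at $x$ to the last $n-j$ coordinates of $x^{(j)}$. Since $\nabla^2f\preceq nKD$,
$$F_j(x^+)-F_j(x)\le-\alpha\sum_{i>j}d_i^{\omega q}(G_i-h_i)\sigma(G_i)+\frac{nK\alpha^2}2\sum_{i>j}d_i^{1+2\omega\gamma}\sigma(G_i)^2 .$$
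Young's inequality gives $(G_i-h_i)\sigma(G_i)\ge(|G_i|^q-|h_i|^q)/q$. Also $1+2\omega\gamma\ge\omega q$, and $d_i\le d_{j+1}\le1$ for $i>j$. So, for some $C_1\ge1$,
$$\frac{F_j(x^+)-F_j(x)}{d_{j+1}^{\omega q}}\le-\frac\alpha q\Big(|G_{j+1}|^q-C_1\sum_{l\le j}|G_l|^q\Big)+C\alpha^2\|G\|_\infty^{2\gamma}.$$

Define
$$U=\sum_{j<n}(4C_1)^{-j}d_{j+1}^{-\omega q}F_j\ \ge0 .$$
When the preceding inequalities are summed with the weights $(4C_1)^{-j}$, the positive multiples of $|G_l|^q$ cancel at most half of the negative one. Therefore
$$U(x^+)-U(x)\le-c_2\alpha\|\xi\|_\infty^q+C_2\alpha^2\|\xi\|_\infty^{2\gamma}.$$
Take $\alpha=cR^{1-\gamma}$ with $c=c_2/(16C_2)$. Since $R^{1-\gamma}\|\xi\|_\infty^{2\gamma}\le R^q+\|\xi\|_\infty^q$, summing over $T$ steps gives
$$\frac{15}{16T}\sum_{k<T}\|x(k)\|_\circ^q\le\frac{R^q}{16}+\frac{U(x(0))}{c_2\alpha T}.$$

Setting the first $j$ coordinates to zero shows that
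$$F_j(x)\le\frac{nK}2\sum_{i>j}d_ix_i^2\le Cd_{j+1}^{2\omega-1}\|\xi\|_\infty^2.$$
Thus $U(x(0))\le C\chi^{1-\omega(1-\gamma)}R^2$. When $T$ is a sufficiently large multiple of $\chi^{1-\omega(1-\gamma)}$, the average of $\|x(k)\|_\circ^q$ is at most $\frac2{15}R^q\le(R/2)^q$. Jensen's inequality completes the proof. □

*Proof of Proposition 2.* Let $e=x(k)-x^\star$, and assume $\|e\|_\infty\le R=R_k$. The gradient is $g=Ae$, where the averaged Hessian $A$ satisfies both hypotheses. Every coordinate moves by at most $\alpha_k(Kd_1R)^\gamma=R/(4K)$.

If $|e_i|\le(1-\frac1{2K})R$, the new error in coordinate $i$ is at most $(1-\frac1{4K})R\le R_{k+1}$. Otherwise,
$$\operatorname{sign}(e_i)\,g_i\ge d_iR-\frac{A_{ii}R}{2K}\ge\frac{d_nR}2 .$$
Then $e_i$ moves toward zero without crossing it, by at least $\alpha_k(d_nR/2)^\gamma=R_k-R_{k+1}$. The claim follows by induction. □
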